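# Synaptic Pruning Can Arrest the Turing Instability That Forms Grid Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monsalve-Mercado and Leibold proposed that grid fields grow from place cell input by a Turing instability of spike-timing-dependent plasticity. We prove limits to this mechanism for their averaged learning equation, with a positive soft bound, a periodic arena and $N\to\infty$ synapses with independent random initial weights. For every Turing-unstable kernel with negative integral, any bounded initial density that is scaled down by a large enough fixed factor leaves the rate map flat for all times. We find the exact threshold for the appearance of spatial structure. For uniform initial weights of vanishing size, the positivity constraint turns exponential growth into a power law. Structure then needs a time of order at least $N^\theta$ rather than $\ln N$, with an explicit and optimal exponent $\theta$.

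---

Entorhinal grid cells fire at the vertices of a hexagonal lattice [1]. Several theories attribute this pattern to plasticity of spatially tuned feed-forward inputs [2–6], and related normative models obtain it from a band-pass objective under a nonnegativity constraint [7,8]. In the model of Monsalve-Mercado and Leibold [4], spike-timing-dependent plasticity (STDP) turns the correlations of phase-precessing place cells into a Mexican-hat kernel $\Gamma$. Their linear theory predicts structure formation when $\hat\Gamma$ has a positive maximum at a non-zero wave number. It treats the positivity of the weights as a correction that matters after an initial phase of exponential growth.

Synapses, however, also compete individually. Subtractive constraints and additive STDP are known to split them into strong and weak groups [9,10], and this splitting can interfere with learning input correlations [11]. In other settings, a Turing instability can end in a disordered state [12] or produce only a transient pattern [13], and nonlinear Hebbian learning slows down with the input dimension [14].

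In this Letter we show that competition between synapses can stop the instability of Ref. [4] before any pattern appears. Positivity has no amplitude scale, so it acts on arbitrarily small weights. Each synapse that it silences weakens the Turing growth, and the soft bound finally stabilizes the scattered survivors. To our knowledge, neither the resulting threshold nor the lower bound on the learning time has been obtained before. Complete proofs are in the Supplementary Material.

***Model.*** The arena is a square of side $\ell$ with periodic boundaries, so wave vectors $k$ range over $(2\pi/\ell)\mathbb Z^2$. The place field centers $x_1,\dots,x_N$ either form a regular square array or are independent and uniform. We write $\langle f\rangle=N^{-1}\sum_n f_n$ and $\hat f(k)=\langle f_n e^{-ik\cdot x_n}\rangle$. The weights obey

$$
\dot J_n=u[J](x_n)+J_n(\kappa-J_n),\qquad
u[J](x)=\sum_k\gamma_k\hat J(k)e^{ik\cdot x},\tag{1}
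$$

where $\gamma_k=\hat\Gamma(k)$. At $J_n=0$, the rate $\dot J_n$ is replaced by its positive part.

This is eq. (3) of Ref. [4], normalized so that the *drive* $u[J]$ discretizes the convolution $\Gamma*J$ in its eq. (6). Weights are measured in units of $1/F_0$, so the soft bound $F_0J(K-J)$ enters through $\kappa=F_0K$. We assume $\kappa>0$ and keep $\ell$, $\Gamma$ and $\kappa$ fixed as $N\to\infty$.

The $\gamma_k$ may be any real, even sequence that decays faster than every power and satisfies

$$
g:=\max_k\gamma_k>\max(0,\gamma_0),\qquad b:=-\gamma_0\neq0 .\tag{2}
$$

The first condition is the Turing condition of Ref. [4]. The case $b>0$ means that depression dominates the integral of the kernel.

The rate map is $E(x)=\sum_nJ_nH(x-x_n)$, where $H$ is a periodized Gaussian place field of width $\sigma$. With $\bar E$ its spatial mean, we measure structure by the contrast

$$
\chi(t)=\max_x\,\bigl|E(x,t)/\bar E(t)-1\bigr| .
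$$

The initial weights are independent of the centers.

***Weight dynamics.*** Call a random variable $\xi\ge0$ *admissible* if it is bounded and has a bounded density. Let the $J_n(0)$ be independent copies of $\xi$. In the absence of spatial structure, a synapse with initial weight $y$ follows

$$
\dot Y=-b\,m(t)+Y(\kappa-Y),\qquad Y(0,y)=y,\qquad m(t)=\mathbb E\,Y(t,\xi),\tag{3}
$$

with the same constraint at zero. Call $y$ a *survivor* if $Y(t,y)>0$ for all $t$, and let $\nu$ be the probability that $\xi$ is a survivor.

**Lemma.** *For admissible $\xi$ we have $\nu>0$ and $2b\nu<\kappa$, and almost every survivor converges to $h=\kappa-b\nu$. If $b<0$, then $\nu=1$. If $b>0$ and $\xi$ is replaced by $\epsilon\xi$, then $\nu\to0$ as $\epsilon\to0$.*

Although eq. (3) contains no spatial information, $\nu$ decides whether the full system develops structure.

**Theorem 1.** *Assume (2), and let the initial weights be independent copies of a fixed admissible $\xi$. As $N\to\infty$:*

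*(a) If $\nu(g+2b)<\kappa$, then $\sup_{t\ge0}\chi(t)\to0$ in probability.*

*(b) If $\nu(g+2b)>\kappa$, there is $c>0$ such that $\mathbb P(\sup_{t\ge0}\chi(t)>c)\to1$.*

The supremum over time is taken before the limit in $N$. In case (a), therefore, longer learning does not help.

**Corollary.** *Assume (2) and $b>0$.*

*(i) For every admissible $\xi$ and every sufficiently small fixed $\epsilon>0$, initial weights distributed as $\epsilon\xi$ fall under case (a).*

*(ii) If $\kappa<g+2b$, some admissible $\xi$ falls under case (b).*

Hence no depression-dominated kernel, however strong its Turing instability, guarantees a grid from random initial weights.

***Positivity constraint at early times.*** One might try to rescue the linear theory by letting the initial weights shrink with $N$, which postpones saturation. Without the constraint, the leading mode would grow relative to the mean like $N^{-1/2}e^{(g+b)t}$. It would become visible at time $\ln N/(2g+2b)$.

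The following heuristic shows what happens instead when $b>0$ and the initial weights are uniform on $[0,\epsilon]$. Before saturation, the drive silences the synapses at each location in the order of their initial weights. The local fraction $p(x,t)$ of active synapses then obeys $\dot p=\frac12\Gamma*p^2$, with homogeneous solution

$$
q(t)=\frac1{1+bt/2}.
$$

Relative perturbations of $q$ grow only like $(1+bt/2)^{1+2\gamma_k/b}$. This suggests the exponents

$$
\lambda=1+\frac{2g}{b},\qquad \theta=\frac1{2\lambda}=\frac{b}{2b+4g}.\tag{4}
$$

Let $T_c$ be the first time at which $\chi\ge c$, with $T_c=\infty$ if there is none.

**Theorem 2.** *Assume (2) and $b>0$. Let the initial weights be independent and uniform on $[0,\epsilon]$, where $\epsilon=\epsilon_N\to0$ at any rate.*

*(a) For every $c>0$ and every $t_N=o(N^\theta)$, we have $\mathbb P(T_c>t_N)\to1$.*

*(b) If $\ln(1/\epsilon)=o(N^\theta)$, then $\mathbb P(T_c=\infty)\to1$ for every $c>0$. The final fraction of non-zero weights is $(1+o(1))\,2\kappa/[b\ln(1/\epsilon)]$ in probability.*

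*(c) If $\ln(1/\epsilon)/N^\theta\to\infty$, there is $c>0$ such that $\mathbb P(T_c\le t_N)\to1$ whenever $t_N/N^\theta\to\infty$.*

Part (a) is the lower bound on the learning time, and part (c) shows that it is attained. By part (b), no initial size $N^{-j}$ with $j>0$ produces a grid. Among vanishing initial sizes, the transition lies at $\ln(1/\epsilon)$ of order $N^\theta$.

***Learning windows.*** For the kernel in eq. (7) of Ref. [4], Weber's integral for a product of two Bessel functions gives, up to a positive factor,

$$
\hat\Gamma(k)\propto c[W]\,e^{-y^2}\Bigl\{1+e^{-P^2}\bigl[(\alpha[W]+2P\beta[W])\,I_0(2Py)-2\beta[W]\,y\,I_1(2Py)\bigr]\Bigr\}.
$$

Here $y=\sigma|k|$, $P=\pi/\sqrt{2\ln10}$, and $c[W],\alpha[W],\beta[W]$ are the window functionals defined there.

As an illustration, we evaluate this numerically for the window in eq. (9) of Ref. [4]. We take $\rho=23$ ms, $\sigma=10$ cm, a speed of 25 cm/s, a theta frequency of 8 Hz and a large arena. All three windows below have $b>0$ and $g>0$.

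| $\mu$ | $g/b$ | $\theta$ |
|---|---|---|
| 1.025 | 9.5 | 0.025 |
| 1.10 | 0.37 | 0.29 |
| 1.20 | 0.14 | 0.39 |

The first row is the main example of Ref. [4]. The theorems apply to it, but its exponent is so small that we do not expect realistic $N$ to reach the asymptotic regime. There is thus no conflict with the simulations reported there. A slightly more depressing window already has a tenfold larger exponent.

***Conclusion.*** With nonnegative weights, the spectrum of the kernel does not by itself determine whether structure forms. The deciding comparison is between $\nu(g+2b)$ and $\kappa$, and $\nu$ depends on the initial weights. This suggests that a neuron with many inputs needs a kernel that is at most weakly depression-dominated, a large enough group of initially strong synapses, or a way to revive silent ones.

These results concern the averaged equation (1), without spike noise or spatially correlated initial weights. The exponent (4) is proved for the uniform initial distribution. The positive statements show that contrast appears, and they do not determine the symmetry of the final pattern.

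## Supplementary Material

***Conventions.*** Constants $C$ and $O(\cdot)$ may depend on the fixed model parameters and on the law of $\xi$. They do not depend on $N$, on time, or on the small parameter $\delta$. The abbreviation "whp" means with probability tending to one, and limits of random quantities are in probability.

Equation (1) is a locally Lipschitz system projected on a convex set, so it has unique solutions. Equation (3) is solved by Picard iteration on $m$. The weights never exceed $\max(\max_nJ_n(0),\,\kappa+\sum|\gamma_k|)$. Since $\frac{d}{dt}\langle J\rangle\ge-C\langle J\rangle$, the mean weight stays positive, and so does $m$. The constraint preserves the scalar comparison principle and never increases the distance between two weights.

Put $\pi_k=|\hat J(k)|/\hat J(0)\le1$. The Fourier series of $E$ and $u$ give, for $k\ne0$,

$$
e^{-\sigma^2|k|^2/2}\pi_k\le\chi\le\sum_{k'\ne0}e^{-\sigma^2|k'|^2/2}\pi_{k'},
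\qquad
\Bigl|\frac{u[J](x)}{\langle J\rangle}+b\Bigr|\le\Omega(\chi).\tag{5}
$$

Here $\Omega(c)=\sum_{k\neq0}|\gamma_k|\min(1,ce^{\sigma^2|k|^2/2})$ tends to zero with $c$. Small contrast therefore forces the drive to have the sign of $-b$ everywhere. Under a negative drive, zero weights stay zero.

### A. Proof of the Lemma

*Some synapses survive.* If $b<0$, the drive is positive and every $y>0$ survives. In either case let $y^*=\operatorname{ess\,sup}\xi$ and $Y^*(t)=Y(t,y^*)$. Since $Y^*\ge m>0$, the value $y^*$ is a survivor.

Suppose that $b>0$ and $\nu=0$. Then $m\le\mathbb P(Y(t,\xi)>0)\,Y^*=o(1)Y^*$ as $t\to\infty$, so $m\to0$ and $Y^*\to\kappa$. Choose a time at which $Y^*>\kappa/2$ and after which $bm<\kappa^2/4$. At that time $Y(t,y)>\kappa/2$ for all $y$ near $y^*$. These trajectories can never cross $\kappa/2$, which contradicts $\nu=0$.

*Survivors synchronize.* We use the classical identity behind the cross-ratio invariance of Riccati equations. For survivors $y_i<y_j$,

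$$
\frac{d}{dt}\ln(Y_j-Y_i)=\kappa-Y_i-Y_j .\tag{6}
$$

For survivors $y_1<y_2<y_3$, put $\Delta=Y_3-Y_2$. Then

$$
\frac d{dt}\ln\frac{\Delta}{Y_2-Y_1}=-(Y_3-Y_1)\le-\Delta .
$$

Hence $\Delta(t)$ is at most a constant times $\exp(-\int_0^t\Delta)$. If the integral diverges, $\Delta\to0$. If it converges, $\Delta\to0$ because $\Delta$ is Lipschitz. So every survivor, except possibly the smallest, approaches $Y^*$.

Dominated convergence now gives $m=\nu Y^*+o(1)$, and therefore

$$
\dot Y^*=Y^*(h-Y^*)+o(1).
$$

At late times, any level other than $0$ and $h$ can be crossed in only one direction. Thus $Y^*$ converges to $0$ or to $h$.

*The limit exceeds $\kappa/2$.* Let $X(t)=\mathbb E[Y(t,\xi)\mid\text{survival}]-\kappa/2$. Averaging (6) over two independent survivors gives

$$
\mathbb E\ln|Y-Y'|=\mathbb E\ln|\xi-\xi'|-2\int_0^tX .
$$

The first term on the right is finite because the density is bounded. The left side tends to $-\infty$ by synchronization and Fatou's lemma. Hence $\int_0^tX\to+\infty$, which excludes the limit $0$.

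If $2b\nu\ge\kappa$, then $bm\ge\frac\kappa2(\frac\kappa2+X)$. It follows that $\dot X\le\kappa^2/4-bm\le-\kappa X/2$, so $\int_0^tX$ is bounded above. This contradiction proves $2b\nu<\kappa$.

*Small initial weights.* Let $b>0$, use the initial law $\epsilon\xi$, and put $V(t,y)=e^{-\kappa t}Y(t,\epsilon y)/\epsilon$ for $y\le y^*$. Since $Y\le\epsilon y^*e^{\kappa t}$, we have $\int_0^tY\le y^*/\kappa$ up to the time $t_\epsilon=\kappa^{-1}\ln(1/\epsilon)$.

Let $\epsilon y_c$ be the infimum of the survivors. By (6), $V(t,y)\ge e^{-2y^*/\kappa}(y-y_c)_+$ for $t\le t_\epsilon$. If the density of $\xi$ is at most $p_{\max}$, then $\mathbb E(\xi-y_c)_+\ge\nu^2/(2p_{\max})$. A survivor satisfies $\dot V\le-b\,\mathbb EV$ and remains positive, so

$$
y^*\ge b\,t_\epsilon\,e^{-2y^*/\kappa}\,\frac{\nu^2}{2p_{\max}} .
$$

Thus $\nu\to0$ as $\epsilon\to0$. ∎

### B. Proof of Theorem 1 and the Corollary

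*Finite times.* We use the standard mean-field coupling [15], $Y_n(t)=Y(t,J_n(0))$. Fix $T$. For each $k$, the law of large numbers and Lipschitz continuity in time give $\hat Y(k,t)\to m(t)\delta_{k0}$ uniformly on $[0,T]$. Hence $u[Y]\to-bm$ uniformly in $x$ and $t\le T$. Since $|u[J]-u[Y]|\le C\max_n|J_n-Y_n|$, Gronwall's inequality and (5) yield

$$
\max_{n,\ t\le T}|J_n-Y_n|\to0,\qquad \sup_{t\le T}\chi(t)\to0 .\tag{7}
$$

*The state at a late time.* Fix a small $\delta>0$. Let $B$ be the set of $n$ such that $J_n(0)$ is a survivor and $|Y_n(T)-h|<\delta/2$. By the Lemma we can choose $T$ so large that

$$
\nu_B:=\mathbb P(n\in B)\in[\nu-\delta,\nu],\qquad \mathbb P\bigl(n\notin B,\ Y_n(T-1)>0\bigr)\le\delta .
$$

Membership in $B$ depends only on a synapse's own initial weight. Therefore

$$
\widehat{1_B}(k)\to\nu_B\,\delta_{k0}\quad\text{for each }k.\tag{8}
$$

Whp $|J_n(T)-h|\le\delta$ on $B$, and at most $2\delta N$ weights outside $B$ are non-zero at time $T$. The second claim is immediate for $b<0$. For $b>0$, eq. (7) shows that $Y_n(T-1)=0$ implies $J_n(T-1)=o(1)$, uniformly in $n$. The drive is negative and bounded away from zero on $[T-1,T]$, so these weights vanish by time $T$.

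Put $D=(J-h)1_B$ and $a=\kappa-2b\nu>0$. As long as the drive has the sign of $-b$ after time $T$, the weights outside $B$ contribute $O(\delta)$ to each Fourier coefficient. Using (8) and $h(\kappa-h)=b\nu h$, we obtain

$$
\dot D_n=u[D](x_n)-aD_n-D_n^2+O(\delta),\qquad n\in B .\tag{9}
$$

*Case (a): $g\nu<a$.* Whp, every vector $D$ supported on $B$ satisfies

$$
\langle D\,u[D]\rangle=\sum_k\gamma_k|\hat D(k)|^2\le(g\nu+\delta)\langle D^2\rangle .\tag{10}
$$

To see this, keep finitely many modes so that the remaining $|\gamma_k|$ sum to at most $\delta/2$. The remaining modes are controlled by $|\hat D(k)|^2\le\langle D^2\rangle$. For the kept modes, the Gram matrix of the vectors $1_Be^{ik\cdot x_n}$ tends to $\nu_B$ times the identity, by (8).

Consider the maximal interval starting at $T$ on which $\max|D_n|<\delta^{2/3}$ and the drive has the sign of $-b$. On it $D_n^2\le\delta$, and (9) and (10) give

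$$
\tfrac12\tfrac d{dt}\langle D^2\rangle\le-(a-g\nu-\delta)\langle D^2\rangle+C\delta\langle D^2\rangle^{1/2}.
$$

Thus $\langle D^2\rangle^{1/2}\le C\delta$ and $|u[D]|\le C\delta$. Equation (9) then gives $\max|D_n|\le C\delta$, and $u[J]=-b\nu h+O(\delta)$.

For small $\delta$ neither condition can fail, so the interval is $[T,\infty)$. By (5) and (8), $\chi\le C\delta$ on it. Since $\delta$ is arbitrary, this and (7) prove (a).

*Case (b): $g\nu>a$.* We use two standard facts.

1. A bounded trajectory of the gradient flow of a polynomial converges to an equilibrium (Łojasiewicz's theorem; see [16]).
2. For a smooth vector field on a Euclidean space, the points that converge to an equilibrium whose Jacobian has a positive eigenvalue form a Lebesgue null set. This follows from the center-stable manifold theorem and a countable covering [17].

Take $\delta<|b|$ and choose $c>0$ with $\Omega(c)\le\delta$. Suppose that the high-probability events above hold and that $\chi\le c$ at all times. We show that this has probability zero.

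By (5), the drive always has strictly the sign of $-b$, and it equals $-b\langle J\rangle+O(\delta)$. For $t\ge T$ and $n\in B$ we therefore have

$$
\dot D_n=-b\langle D\rangle-aD_n-D_n^2+O(\delta).\tag{11}
$$

While $\max|D_n|<\delta^{2/3}$, the mean $\langle D\rangle$ has forcing $O(\delta)$ and relaxes at the rate $a+b\langle1_B\rangle=h+O(\delta)>0$. So $|\langle D\rangle|\le C\delta$, and (11) gives $\max|D_n|\le C\delta$. As before, this bound persists for all $t\ge T$.

Because the drive keeps its sign, the set $S\supseteq B$ of non-zero weights is eventually constant. From then on, eq. (1) is a polynomial gradient flow on $\mathbb R^S$, and it converges by the first fact. Choose $k_m$ with $\gamma_{k_m}=g$ and put $\varphi=1_B\cos(k_m\cdot x_n)$. By (8), the quadratic form of the symmetric Jacobian at the limit takes the value

$$
\sum_k\gamma_k|\hat\varphi(k)|^2+\langle(\kappa-2J)\varphi^2\rangle=\frac\nu2(g\nu-a)+O(\delta)>0 .
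$$

The limit is therefore linearly unstable within $\mathbb R^S$.

It remains to show that, for fixed centers, the initial states with this behavior form a null set. For $b<0$ no weight reaches zero, so the second fact applies directly.

For $b>0$, let $\mathcal N_A\subset(0,\infty)^A$ consist of the states with active set $A$ whose drive stays negative and whose limit is unstable within the final active set. We show that $\mathcal N_A$ is null by induction on $|A|$. States that lose no further synapse form a null set by the second fact. This settles $|A|=1$, because the mean weight stays positive.

Any other state in $\mathcal N_A$ first meets some hyperplane $\{J_n=0\}$, either in $\mathcal N_{A\setminus\{n\}}$ or at a point with a second zero coordinate. These points form a null subset $\mathcal M$ of the hyperplane. The state lies in the image of a subset of $\mathcal M\times\mathbb R$ under the unconstrained backward flow. This is a smooth map between spaces of dimension $|A|$, so the image is null.

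The initial weights have a joint density, and (b) follows. ∎

*The Corollary.* Part (i) follows from the Lemma. For part (ii), choose $\nu_0\le1$ with $\kappa/(g+2b)<\nu_0<\kappa/(2b)$. Spread mass $\nu_0$ uniformly within $\delta$ of $h_0=\kappa-b\nu_0$, and spread the rest uniformly on $[0,\delta]$.

Consider eq. (3). While the first group stays within $\delta^{2/3}$ of $h_0$, the drive is at most $-b\nu_0h_0/2$, so the second group decreases to zero. The deviations of the first group obey (11), with $\nu_0$ in place of $\nu$ and expectations in place of averages. They therefore remain $O(\delta)$ forever, and $\nu=\nu_0$. ∎

### C. Proof of Theorem 2

Write $J_n(0)=\epsilon(1-\eta_n)$ with $\eta_n$ uniform on $[0,1]$. Whp, for all real $y$ and all $|k|\le N^{1/4}$,

$$
\bigl|\langle1_{\eta_n<y}\,e^{-ik\cdot x_n}\rangle-\delta_{k0}\,\mathbb P(\eta_1<y)\bigr|\le N^{-1/2}\ln N .\tag{12}
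$$

This follows from Hoeffding's inequality and a union bound over $k$ and $y\in\{0,1/N,\dots,1\}$. The case $k=0$ controls the intermediate values of $y$. We work on this event.

Until the last step, we consider only $t\le N^\theta\ln N$. Define

$$
\tau=\ln\frac1q,\qquad s=\epsilon e^{\kappa t}q,\qquad z_n=1-\frac{\eta_n}q,\qquad d=\frac{\ln N}{q\sqrt N}.
$$

The quantity $s$ will be the size of the largest weights. Since $\theta<1/2$, the sampling error $d$ tends to zero uniformly. The inequality $q(t')/q(t)\le1+b(t-t')/2$ for $t'\le t$ gives, for fixed $j,j'>0$,

$$
\int_0^te^{j\kappa t'}q(t')^{j'}dt'\le Ce^{j\kappa t}q(t)^{j'} .\tag{13}
$$

*Step 1: an equation for the pruning threshold.* Put $J_n=\epsilon e^{\kappa t}v_n$, so that $\dot v_n=u[v](x_n)-J_nv_n$ while $v_n>0$. Define $w(x,t)=\sum_kw_ke^{ik\cdot x}$ by

$$
q\,(1+w)=1+\int_0^tu[v]\,dt',\tag{14}
$$

and let $\|w\|=\sum_k|w_k|$. Note that $w=0$ at $t=0$.

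Suppose that up to time $t$ the drive is negative and $\|w\|\le1$, $s\le1$. Then $v_n\le1$, and exactly

$$
v_n=\bigl[q(1+w(x_n))-\eta_n-e_n\bigr]_+,\qquad e_n=\int_0^tJ_nv_n\,dt' .
$$

In particular $v_n\le2q$, so (13) gives $0\le e_n\le Cqs$. Hence

$$
J_n=s\,\bigl[z_n+w(x_n)-e_n/q\bigr]_+,\qquad 0\le e_n/q\le Cs .\tag{15}
$$

Let $f_n=2v_n/q^2$, which is proportional to $J_n$. Expanding the positive part gives

$$
\Bigl|f_n-\frac2q(z_n)_+-\frac2q1_{z_n>0}\,w(x_n)\Bigr|
\le\frac2q\|w\|\,1_{|z_n|\le\|w\|}+\frac{Cs}{q}1_{z_n>-1}.
$$

By (12), the right side has average at most $C(\|w\|^2+d\|w\|+s)$.

Call $k$ *low* if $|k|\le N^{1/4}/2$. Equation (14) gives $|w_k|\le|\gamma_k|\,t/q$ for $k\neq0$. By the rapid decay of $\gamma_k$, the modes that are not low contribute at most $N^{-1}\le d^2$ to $\|w\|$ and to $\sum|\gamma_k|$. Applying (12) to differences of low modes, we find for low $k$ that

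$$
\hat f(k)=\delta_{k0}+\zeta_k+2w_k+O(\|w\|^2+d^2+s),\tag{16}
$$

where

$$
\zeta_k=\Bigl\langle\frac2q(z_n)_+e^{-ik\cdot x_n}\Bigr\rangle-\delta_{k0}.
$$

For the other modes we set $\zeta_k=0$ and use $|\hat f(k)|\le\hat f(0)\le C$.

The noise $\zeta_k(\tau)$ depends only on the initial data and is defined for all $\tau\ge0$. It has mean zero and $\mathbb E|\zeta_k|^2\le4e^\tau/(3N)$. Integrating (12) over $y$ also gives $|\zeta_k|\le2d$. By (5) and (16),

$$
\chi\le C(\|w\|+d+s)\tag{17}
$$

whenever the right side is small.

Differentiating (14), with $d\tau/dt=bq/2$, gives $\partial_\tau w=1+w+u[f]/b$. Inserting (16) yields

$$
\partial_\tau w_k=\lambda_kw_k+\frac{\gamma_k}b\zeta_k+R_k,\qquad
\lambda_k=1+\frac{2\gamma_k}b,\qquad
\|R\|\le C(\|w\|^2+d^2+s).\tag{18}
$$

*Step 2: the leading modes.* The largest $\lambda_k$ is $\lambda$. It is attained at finitely many $k\neq0$, which we call *leading*. Choose $\lambda'<\lambda$ larger than $1$, than $\lambda/2$, and than all other $\lambda_k$. Define

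$$
Z_k=\frac{g\sqrt N}{b}\int_0^\infty e^{-\lambda\tau}\zeta_k\,d\tau\quad(k\text{ leading}),\qquad
\Xi=\frac{\sqrt N}b\int_0^\infty e^{-\lambda'\tau}\sum_k|\gamma_k\zeta_k|\,d\tau,
$$

and set $Z_k=0$ for the other $k$. Then $\|Z\|\le\Xi$, and the variance bound gives $\mathbb E\,\Xi\le C$.

For leading $k$,

$$
Z_k=\frac g{b\sqrt N}\sum_n\psi(\eta_n)e^{-ik\cdot x_n},\qquad
\psi(\eta)=2\int_0^\infty e^{(1-\lambda)\tau}(1-\eta e^\tau)_+\,d\tau .
$$

The function $\psi$ is bounded and not constant. For either arrangement of the centers, the central limit theorem shows that $\operatorname{Re}Z_k$ tends to a non-degenerate Gaussian. So $\Xi$, $\|Z\|$ and $1/\|Z\|$ are all bounded in probability.

Introduce the gain

$$
G=N^{-1/2}e^{\lambda\tau}=\Bigl(\frac{1+bt/2}{N^\theta}\Bigr)^{\lambda}.
$$

Let $w^0$ solve (18) with $R=0$ and $w^0(0)=0$. Then

$$
\|w^0-GZ\|\le\Xi\,N^{-1/2}e^{\lambda'\tau}.\tag{19}
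$$

Indeed, for a leading mode the difference is an integral over $\tau'>\tau$, and for any other mode it is an integral over $\tau'<\tau$. In both cases $e^{\lambda_k(\tau-\tau')}\le e^{\lambda'(\tau-\tau')}$.

*Step 3: the nonlinear remainder.* We use a bootstrap of the kind introduced by Guo and Strauss [18]. Since $\lambda>1$,

$$
\int_0^\tau e^{\lambda(\tau-\tau')}d(\tau')^2\,d\tau'\le\iota_NG,\qquad \iota_N:=CN^{\theta-1/2}\ln^3N\to0 .
$$

Set

$$
\Psi=\iota_NG+\Xi N^{-1/2}e^{\lambda'\tau}+s,\qquad \Phi=\|Z\|G+\Psi .
$$

By (13) and $2\lambda'>\lambda$,

$$
\int_0^\tau e^{\lambda(\tau-\tau')}s\,d\tau'\le Cs(\tau),\qquad
\int_0^\tau e^{\lambda(\tau-\tau')}\Phi^2\,d\tau'\le C\Phi(\tau)^2 .
$$

Duhamel's formula for (18), together with (19), gives a constant $C_1\ge1$ such that

$$
\|w-GZ\|\le C_1\Psi+C\int_0^\tau e^{\lambda(\tau-\tau')}\|w\|^2d\tau' .
$$

As long as $\|w\|\le2C_1\Phi$, this implies $\|w\|\le C_1\Phi+C\Phi^2$. For small $\Phi$ this improves the assumed bound, and (17) and (5) keep the drive strictly negative.

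By continuity there is a constant $\delta_0>0$ with the following property for large $N$. On any interval $[0,t]$ on which $\Phi\le\delta_0$, the suppositions of Step 1 hold, and

$$
\|w\|\le C\Phi,\qquad \chi\le C(\Phi+d),\qquad \|w-GZ\|\le C(\Psi+\Phi^2).\tag{20}
$$

Moreover $\lambda'\theta<1/2$, so $\Psi=s+o(1)$ uniformly on $t\le MN^\theta$, for each fixed $M$.

*Step 4: proof of (c).* Here $s\to0$ uniformly on $t\le MN^\theta$. Fix $\delta\le\delta_0/2$, and let $t_*$ be the time at which $\|Z\|G=\delta$. By Step 2, $t_*$ exists whp and $t_*/N^\theta$ is bounded in probability.

At time $t_*$, eqs. (16) and (20) give $\hat f(0)=1+O(\delta)$ and, for leading $k$,

$$
\hat f(k)=2GZ_k+O(\delta^2)+o(1).
$$

If there are $n_0$ leading modes, one of them has $G|Z_k|\ge\delta/n_0$. For a sufficiently small fixed $\delta$, eq. (5) therefore bounds $\chi(t_*)$ below by a positive constant, whp. This proves (c).

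*Step 5: proof of (b) and (a).* Fix a small $\delta<\min(\delta_0,\kappa)/2$, and let $t_1$ be the first time at which $s=\delta$. Then

$$
t_1\sim\frac{\ln(1/\epsilon)}\kappa,\qquad q_1:=q(t_1)\sim\frac{2\kappa}{b\ln(1/\epsilon)}\to0 .
$$

Under the hypothesis of (b), $t_1=o(N^\theta)$. Hence $G\to0$ and $\Phi\le\delta+o(1)$ on $[0,t_1]$, and (20) gives $\chi\le C\delta$ there.

From now on, freeze $z_n$ and $d$ at their values at $t_1$. By (15) there is $r=C\delta\le1/4$ such that

$$
\delta\,(z_n-r)_+\le J_n(t_1)\le\delta\,(z_n+r)_+ .
$$

For $t\ge t_1$, let $\phi_t(z)$ solve the logistic equation $\dot y=y(\kappa-y)$ with $y(t_1)=\delta z_+$. As a function of $z$, it is nondecreasing, zero for $z\le0$ and concave for $z\ge0$. Also $\phi_t(1)\ge\delta$.

Consider the maximal interval starting at $t_1$ on which the drive is negative. By comparison, $J_n\le\phi_t(z_n+r)\le\kappa$ on this interval. At most $2q_1N$ weights are therefore non-zero, and $|u[J]|\le Cq_1=o(1)$.

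Logistic trajectories starting in the fixed interval $[\delta r,\kappa]$ approach the stable point $\kappa$ uniformly. A forcing of size $o(1)$ thus changes them by $o(1)$, uniformly in time. Applying this to the synapses with $z_n\ge2r$, we obtain for all $n$

$$
\phi_t(z_n-2r)-o(1)\,1_{z_n>0}\le J_n\le\phi_t(z_n+r).\tag{21}
$$

The variable $z_n$ has density $q_1$ on $[1-1/q_1,1]$. The functions $\phi_t(z_n-2r)$, $\phi_t(z_n)$ and $\phi_t(z_n+r)$ are monotone in $\eta_n$ and bounded by $2\phi_t(1)$. Integrating (12) over their level sets shows that their low Fourier coefficients differ from their expectations by at most $2dq_1\phi_t(1)$, simultaneously for all $t$. Concavity gives

$$
\mathbb E\bigl[\phi_t(z_n+r)-\phi_t(z_n-2r)\bigr]=q_1\int_{1-2r}^{1+r}\phi_t\le6r\,q_1\phi_t(1),
\qquad
\mathbb E\,\phi_t(z_n)\ge\tfrac12q_1\phi_t(1).
$$

With (21), it follows that $\pi_k\le Cr+o(1)$ for all low $k\ne0$. Hence $\chi\le C\delta$.

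For small $\delta$, eq. (5) keeps the drive strictly negative, so the interval is $[t_1,\infty)$. By (21) and (12), the fraction of non-zero weights stays at $(1+O(\delta))q_1$. Since $\delta$ is arbitrary, (b) follows.

Finally, let $t_N=o(N^\theta)$. Along those $N$ for which $t_1\ge t_N$, we have $s\le\delta$ and $G\to0$ on $[0,t_N]$, so (20) gives $\chi\le C\delta$ there. Along the remaining $N$ we have $t_1=o(N^\theta)$, and the argument above gives $\chi\le C\delta$ at all times. This proves (a). ∎
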